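# The Determinant of Flow Matrices: A Constant Semidefinite Gap for 0/1 Flows and 2-Level Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal A=\{u\in[0,1]^n: Au=b\}$, with $b\neq0$, be a polytope whose vertices are 0/1 vectors. Examples are the unit-capacity flows of an arbitrary digraph and, more generally, totally unimodular systems with integral $b$. The approximate D-optimal design problem asks for a convex combination of the matrices $vv^T$, $v$ a vertex, with largest determinant on the span of $\mathcal A$. We prove that the basic semidefinite relaxation overestimates the D-criterion by a factor of at most $\pi e<8.54$, in every dimension and for every prescribed diagonal. A randomized polynomial-time algorithm finds an explicit design within a factor $(1+\epsilon)\pi e$. For lattice polytopes whose facet inequalities have width at most $w$, the worst gap is $\Theta(w)$. The proof shows that, at bounded width, the optimal determinant equals the volume of the polytope up to a single-exponential factor. As applications, we approximate smallest enclosing ellipsoids and largest inscribed simplices at bounded width. We also show that a polyhedron in $\mathbb R^d$ has at most $(2\pi e)^d\kappa^2$ vertices if its constraint matrix is integral with $d\times d$ minors bounded by $\kappa$.

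**Keywords** Flows in graphs, Optimal design, Semidefinite relaxations, Geometry of numbers

## 1 Introduction

We write $\mathcal S_n$ for the symmetric matrices of order $n$, $\succeq$ for the semidefinite order, and $\|u\|_H^2=u^THu$. The volume of a convex body $B$ is $\operatorname{vol}B$ and its polar is $B^\circ$. The Euclidean unit ball of $\mathbb R^d$ has volume $\omega_d$. A *lattice polytope* has integral vertices. A *design* on a polytope is a probability distribution $\mu$ on its vertices, and $\operatorname{Cov}\mu$ is its covariance matrix. A design with mean $x$ is also called a *decomposition* of $x$.

For a rational matrix $A$ and a rational vector $b\ne0$, let

$$\mathcal A=\{u\in[0,1]^n: Au=b\},\qquad d=\dim\mathcal A\ge1 .$$

We call $(A,b)$ an *integral system* if all vertices of $\mathcal A$ are 0/1 vectors. The condition $b\neq 0$ can always be met by adding a coordinate fixed at 1. If $A$ is the incidence matrix of a digraph and $b$ is integral, the vertices are the 0/1 flows. This covers the paths of an acyclic graph, arc-disjoint unions of $k$ such paths, and bipartite perfect matchings. Up to affine isomorphism, integral systems describe exactly the *2-level*, or *compressed*, polytopes [Sul06, GPT10]. These also include order polytopes and stable set polytopes of perfect graphs.

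We study the following polytope and its basic semidefinite relaxation:

$$\mathcal K(1)=\operatorname{conv}\{vv^T: v\text{ is a vertex of }\mathcal A\},$$

$$\mathcal K^+(1)=\{X\in\mathcal S_n:\ X\succeq uu^T,\ Au=b,\ AX=bu^T,\ \text{where }u=\operatorname{diag}X\}.$$

For the paths of an acyclic graph, $\mathcal K(1)$ is the unit slice of the cone of flow matrices of Sagnol, Blanco and Sauvage [SBS17]. They proved that membership in this cone is NP-complete. They also observed that the best way to spread measurements over the routes of a network is found by maximizing a design criterion over $\mathcal K(1)$. Since the matrices involved have rank at most $d+1$, we take the D-criterion to be

$$\Phi_D(X)=\big(\lambda_1(X)\cdots\lambda_{d+1}(X)\big)^{1/(d+1)},$$

with eigenvalues in decreasing order.

Two questions arise from their work. How much does a tractable relaxation lose, and how can its solution be turned into an actual decomposition? We answer both, up to a constant factor, for the D-criterion and every integral system. For each $X\in\mathcal K^+(1)$ there is a $Y\in\mathcal K(1)$ with

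$$\operatorname{diag}Y=\operatorname{diag}X\qquad\text{and}\qquad\Phi_D(Y)\ge\frac{\Phi_D(X)}{\pi e}.\tag{1}$$

If the diagonal is free, the same factor is achieved by a simple recipe: draw a uniformly random point of $\mathcal A$ and decompose it into vertices *by any rule*.

**Related work** D-optimal designs are dual to smallest enclosing ellipsoids [KW60], and both are tractable when the candidate points are listed [Tod16]. Listed points are also the setting of Nikolov's approximation of the largest simplex [Nik15] and of the network probing designs of [ADK+21].

For polytopes given by inequalities, the general-purpose methods, such as dilating an inscribed ellipsoid or using a barycentric spanner [AK08], lose a power of $d$. Wei [Wei26] points to the lack of a constant-factor method based on linear optimization alone. Mittal and Hanasusanto [MH22] derive semidefinite approximations of the smallest enclosing ellipsoid from a copositive formulation. The closest algorithmic work is that of Pillai et al. [PPF+24], who treat implicitly given experiments by column generation. Their guarantee assumes an approximation algorithm for maximizing an arbitrary convex quadratic form over the candidates, and for the cube they obtain one from Nesterov's $\pi/2$ theorem [Nes98]. Our algorithm needs no such subroutine.

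The set $\mathcal K^+(1)$ relaxes Burer's completely positive representation [Bur09]. Barvinok and Rudelson [BR24] estimate the volume of a polytope in standard form by a convex program, with an error exponential in the number of equations.

Our tools are classical: Voronoi cells, the Blaschke–Santaló inequality, uniform sampling from convex bodies, and the vertex-direction step of Wynn [Wyn70]. We are not aware of an earlier use of them that gives the volume inequalities below.

**Organization and contribution** Section 2 restates the design problem for lattice polytopes, where integral systems are the case of width one. Section 3 contains the main result (Theorem 3.5). The relaxed determinant is bounded by a volume, because a Voronoi cell fits inside the polytope. That volume is bounded by the determinant of a true design, by means of the polar of a second Voronoi cell. Section 4 turns the second step into an algorithm. Section 5 deduces (1) and its algorithmic form. Section 6 gives geometric applications, and Section 7 discusses what remains open.

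## 2 The D-optimal design problem

Let $Q\subset\mathbb R^d$ be a full-dimensional lattice polytope, described as

$$Q=\{z:\ 0\le s_i(z)\le w_i\ \text{ for all }i\},\qquad s_i(z)=a_i^Tz+\beta_i,\quad a_i\in\mathbb Z^d\setminus\{0\},\tag{2}$$

with finitely many $i$ and rational $\beta_i,w_i$. We call $w=\max_iw_i$ the *width* of the description. Running times refer to its encoding length.

Call a pair $(x,\Sigma)\in\mathbb R^d\times\mathcal S_d$ *admissible* if

$$\Sigma\succeq0\qquad\text{and}\qquad a_i^T\Sigma a_i\le s_i(x)\big(w_i-s_i(x)\big)\quad\text{for all }i.\tag{3}$$

This forces $x\in Q$. The mean and covariance of a random point $V\in Q$ are admissible, since $\mathbb E[s_i(V)(w_i-s_i(V))]\ge0$. For $x\in Q$ put

$$\Delta(x)=\max\{\det\operatorname{Cov}\mu:\ \mu\text{ decomposes }x\},\qquad\Delta^+(x)=\max\{\det\Sigma:\ (x,\Sigma)\text{ admissible}\}.$$

Let $\Delta$ and $\Delta^+$ be the maxima of these quantities over $x\in Q$. Thus $\Delta(x)\le\Delta^+(x)$ and $0<\Delta\le\Delta^+$.

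The admissible pairs form a compact convex set, and $\log\det$ is concave. Let $C$ be a rational polyhedron meeting the interior of $Q$. A point in the relative interior of $C\cap Q$, together with a small multiple of the identity, is strictly feasible for (3). Hence the ellipsoid method [GLS88] maximizes $\log\det\Sigma$ over the admissible pairs with $x\in C$, up to an additive error $\eta$, in time polynomial in the input and $\log(1/\eta)$.

**Proposition 2.1.** *Given an integral system, one can compute in polynomial time a lattice polytope $Q\subset\mathbb R^d$ with a description of width 1, and an affine bijection $\varphi:Q\to\mathcal A$. For a constant $c>0$ depending only on $\varphi$, the following hold.*

*(i) For each $X\in\mathcal K^+(1)$ there is an admissible pair $(x,\Sigma)$ with $\operatorname{diag}X=\varphi(x)$ and $\Phi_D(X)^{d+1}=c\det\Sigma$.*

*(ii) If $V$ is a random vertex of $Q$ with mean $x$, then $Y=\mathbb E[\varphi(V)\varphi(V)^T]$ lies in $\mathcal K(1)$, with $\operatorname{diag}Y=\varphi(x)$ and $\Phi_D(Y)^{d+1}=c\det\operatorname{Cov}V$.*

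*Proof.* Take a vertex $v_0$ of $\mathcal A$ and let $L$ be the linear space parallel to the affine hull of $\mathcal A$. Using the Hermite normal form, compute a matrix $B$ whose columns are a basis of the lattice $L\cap\mathbb Z^n$. Put $\varphi(z)=v_0+Bz$ and $Q=\varphi^{-1}([0,1]^n)$. The vertices of $Q$ are integral, and the nonconstant coordinates of $\varphi$ give a description (2) with all $w_i=1$.

Let $X\in\mathcal K^+(1)$ and $u=\operatorname{diag}X$. The matrix $X-uu^T$ is positive semidefinite with diagonal entries $u_i(1-u_i)$. So $u\in\mathcal A$, say $u=\varphi(x)$. The space $L$ consists of the vectors in $\ker A$ that vanish at each coordinate which is identically 0 or identically 1 on $\mathcal A$. The rows of $X-uu^T$ at these coordinates vanish, and $A(X-uu^T)=0$. Therefore $X-uu^T=B\Sigma B^T$ for some $\Sigma\succeq0$, and the inequalities indexed by $i$ in (3) hold with equality.

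The matrix $F=[\,v_0\ B\,]$ has rank $d+1$, because $Av_0=b\ne0$ and $AB=0$. Moreover,

$$X=F\begin{pmatrix}1&x^T\\x&\Sigma+xx^T\end{pmatrix}F^T .$$

This proves (i) with $c=\det(F^TF)$. The matrix $Y$ has the same factorization with $\Sigma=\operatorname{Cov}V$, and its diagonal is $\varphi(x)$ because $\varphi(V)$ is a 0/1 vector. This proves (ii). □

## 3 The volume inequalities

For a positive definite $H\in\mathcal S_d$, define the origin-symmetric convex body

$$T(H)=\{y\in\mathbb R^d:\ 2|a^Ty|\le a^THa\ \text{ for all }a\in\mathbb Z^d\}.$$

**Lemma 3.1.** *We have $\operatorname{vol}T(H)=\det H$ and*

$$\operatorname{vol}T(H)^\circ\le\frac{(2\pi)^d}{d!\,\det H}.$$

*Proof.* The set $H^{-1/2}T(H)$ is the Voronoi cell of the lattice $H^{1/2}\mathbb Z^d$, so its volume is $\det H^{1/2}$. This gives the first claim.

The Blaschke–Santaló inequality [Sch14] states that $\operatorname{vol}B\cdot\operatorname{vol}B^\circ\le\omega_d^2$ for every origin-symmetric convex body $B$. By the duplication formula for the Gamma function,

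$$d!\,\omega_d^2=\frac{\pi^d\,d!}{\Gamma(d/2+1)^2}=(2\pi)^d\cdot\frac1\pi\int_0^\pi\sin^dt\,dt\le(2\pi)^d .$$

The second claim follows. □

We use the lemma twice. First the integral vectors $a$ will be the normals in (2). Then they will be differences of vertices.

### 3.1 A lower bound from the relaxation

For $x\in Q$, let $S_x=(Q-x)\cap(x-Q)$. This is the set of all $z$ such that both $x+z$ and $x-z$ lie in $Q$.

**Proposition 3.2.** *Suppose the description (2) has width $w$. If $(x,\Sigma)$ is admissible and $\Sigma$ is positive definite, then $\frac2wT(\Sigma)\subseteq S_x$. Consequently, for every $x\in Q$,*

$$\operatorname{vol}S_x\ge(2/w)^d\,\Delta^+(x).$$

*Proof.* Let $y\in T(\Sigma)$. Since $a_i$ is integral,

$$\Big|a_i^T\tfrac2wy\Big|\le\frac{a_i^T\Sigma a_i}{w}\le\frac{s_i(x)(w_i-s_i(x))}{w}\le\min\{s_i(x),\,w_i-s_i(x)\}.$$

So $x\pm\frac2wy$ satisfy (2). The volume bound follows from Lemma 3.1 when $\Delta^+(x)>0$, and it is trivial otherwise. □

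### 3.2 An upper bound from arbitrary decompositions

The width plays no role in this subsection. The next lemma shows that, on a lattice, a small second moment confines the mean to a set of small volume.

**Lemma 3.3.** *Let $\mu$ be a design on a lattice polytope $Q$, with mean $x$ and positive definite covariance $\Sigma$. Define the norm $h(z)=\max\{y^Tz:y\in T(\Sigma^{-1})\}$. Then every random vertex $U$ of $Q$ satisfies*

$$h(\mathbb EU-x)\le\tfrac12\Big(\mathbb E\|U-x\|_{\Sigma^{-1}}^2+d\Big).\tag{4}$$

*Moreover, for all $t>0$,*

$$\operatorname{vol}\{h\le t\}\le\frac{(2\pi t)^d}{d!}\det\Sigma .\tag{5}$$

*Proof.* Let $V\sim\mu$ be independent of $U$. The vector $U-V$ is integral, so every $y\in T(\Sigma^{-1})$ satisfies

$$y^T(U-V)\le\tfrac12\|U-V\|^2_{\Sigma^{-1}}.$$

The left side has expectation $y^T(\mathbb EU-x)$. On the right, write $U-V=(U-x)-(V-x)$. The cross term has expectation zero, and $\mathbb E\|V-x\|_{\Sigma^{-1}}^2=d$. This proves (4).

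The unit ball of $h$ is $T(\Sigma^{-1})^\circ$, so (5) follows from Lemma 3.1. □

**Theorem 3.4.** *Let $Q\subset\mathbb R^d$ be a lattice polytope, and let $Z$ be uniformly distributed on a full-dimensional convex body $B\subseteq Q$. Let $V$ be any random vertex of $Q$ with $\mathbb E[V\mid Z]=Z$. Then*

$$\det\operatorname{Cov}V\ge\frac{\operatorname{vol}B}{(2\pi e)^d}.$$

*Proof.* Put $x=\mathbb EV=\mathbb EZ$ and $\Sigma=\operatorname{Cov}V$. The matrix $\Sigma$ is positive definite because $\Sigma\succeq\operatorname{Cov}Z$. Take the norm $h$ of Lemma 3.3 for the law of $V$, and apply (4) to the conditional law of $V$ given $Z$. Averaging over $Z$ gives

$$\mathbb E\,h(Z-x)\le\tfrac12\big(\mathbb E\|V-x\|_{\Sigma^{-1}}^2+d\big)=d .$$

Jensen's inequality and (5) now yield

$$e^{-d}\operatorname{vol}B\le\int_Be^{-h(z-x)}\,dz\le\int_{\mathbb R^d}e^{-h(z)}\,dz=d!\operatorname{vol}\{h\le1\}\le(2\pi)^d\det\Sigma .\qquad\square$$

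Such a $V$ always exists: triangulate $Q$ without new vertices, and use the barycentric coordinates of $Z$ as probabilities.

Without integrality, the Gaussian entropy bound gives the inequality of Theorem 3.4 with $(\operatorname{vol}B)^2$ in place of $\operatorname{vol}B$. A 0/1 polytope can have volume $1/d!$, so removing the square gains up to a factor of order $d$ per dimension.

### 3.3 The gap of the relaxation

Combining the two bounds gives our main result.

**Theorem 3.5.** *Let $Q\subset\mathbb R^d$ be a full-dimensional lattice polytope with a description of width $w$. Then*

$$\Delta(x)\le\Delta^+(x)\le(\pi ew)^d\,\Delta(x)\qquad\text{for every }x\in Q,\tag{6}$$

*and*

$$(2/w)^d\,\Delta^+\le\operatorname{vol}Q\le(2\pi e)^d\,\Delta .\tag{7}$$

*Proof.* For (6) we may assume that $\Delta^+(x)>0$. By Proposition 3.2, $B=x+S_x$ is then a full-dimensional convex body. Its centroid is $x$, so the random vertex of Theorem 3.4 decomposes $x$. Hence

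$$\Delta(x)\ge\frac{\operatorname{vol}S_x}{(2\pi e)^d}\ge\frac{\Delta^+(x)}{(\pi ew)^d}.$$

The first inequality of (7) follows from Proposition 3.2 and $x+S_x\subseteq Q$. The second is Theorem 3.4 with $B=Q$. □

The linear dependence on the width cannot be improved.

**Proposition 3.6.** *For every even $w\ge2$ and every $d\ge w^2/4$, there is a lattice polytope in $\mathbb R^d$ with a description of width $w$ such that $\Delta^+\ge(w/2)^d\Delta$.*

*Proof.* Let $k=w/2$. Define $Q$ by the inequalities $-1\le z_j\le1$ for all $j$, and $-k\le\sigma^Tz\le k$ for all $\sigma\in\{\pm1\}^d$. Its vertices are the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries. The pair $(0,\frac{k^2}dI)$ is admissible, so $\Delta^+\ge(k^2/d)^d$. Every design has $\operatorname{trace}\operatorname{Cov}\mu\le k$, so $\Delta\le(k/d)^d$. □

## 4 The decomposition problem

Column generation for D-optimal design normally requires maximizing a convex quadratic form over $Q$. Lemma 3.3 lets us avoid this step. As long as the current determinant is too small, a random point supplies an improving direction with good probability.

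We need uniform sampling in the following form, which is derived from standard results in the appendix.

**Lemma 4.1.** *Let $S$ be a full-dimensional origin-symmetric polytope given by rational inequalities, and let $\eta\in(0,1)$. In time polynomial in the input and $1/\eta$, one can generate a random rational point $z\in S$ such that*

$$\Pr[z\in B]\le\frac{\operatorname{vol}B}{\operatorname{vol}S}+\eta$$

*for every compact convex set $B$.*

For a rational $z\in S_x$, decompose each of $x+z$ and $x-z$ into at most $d+1$ vertices. This takes polynomial time [GLS88], and any such decomposition will do. Let $\nu_z$ be the equal mixture of the two decompositions. It has mean $x$, and $\operatorname{Cov}\nu_z\succeq zz^T$ by Jensen's inequality.

---

**Algorithm 1** Decomposition with a large determinant

**Input:** a lattice polytope $Q$ as in (2), a rational interior point $x$, and a rational $\epsilon\in(0,1]$.

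**Output:** a decomposition $\mu$ of $x$.

1. Compute rationals $\delta>0$ and $\rho$ of polynomial size such that $\rho\ge\operatorname{diam}Q$ and $\delta\mathbf e_j\in S_x$ for each coordinate vector $\mathbf e_j$.
2. Set $\alpha=\epsilon/(8d)$ and $K=\lceil16\,\epsilon^{-2}d\,\ln(d\rho^2/\delta^2)\rceil$.
3. Set $\mu\leftarrow\frac1d\sum_{j=1}^d\nu_{\delta\mathbf e_j}$.
4. Repeat $\lceil16K/\epsilon\rceil$ times:
   - Draw $z\in S_x$ by Lemma 4.1, with $\eta=\epsilon/8$.
   - If $\operatorname{trace}\big((\operatorname{Cov}\mu)^{-1}\operatorname{Cov}\nu_z\big)>(1+\epsilon)d$, set $\mu\leftarrow(1-\alpha)\mu+\alpha\nu_z$.
5. Return $\mu$.

---

**Theorem 4.2.** *Algorithm 1 runs in time polynomial in the input and $1/\epsilon$, and it always returns a decomposition of $x$. If the description of $Q$ has width $w$, then with probability at least $1/2$,*

$$\det\operatorname{Cov}\mu\ \ge\ \frac{\operatorname{vol}S_x}{\big((1+\epsilon)\,2\pi e\big)^d}\ \ge\ \frac{\Delta^+(x)}{\big((1+\epsilon)\,\pi ew\big)^d}.\tag{8}$$

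*Proof.* The number of rounds is polynomial. Each $\nu_z$ has polynomial encoding length, independently of $\mu$, and the step $\alpha$ is fixed. So all numbers keep polynomial size. All designs involved have mean $x$, and therefore their covariances mix linearly.

We first bound the number of updates. With $a=\alpha d=\epsilon/8$, we have

$$\ln\Big[(1-\alpha)^d\big(1+\alpha(1+\epsilon)d\big)\Big]\ge(-a-2a^2)+\big(a(1+\epsilon)-2a^2\big)=\frac{\epsilon^2}{16}.\tag{9}$$

Write $\Sigma=\operatorname{Cov}\mu$ and $R=\Sigma^{-1/2}(\operatorname{Cov}\nu_z)\Sigma^{-1/2}$. An update multiplies $\det\Sigma$ by

$$\det\big((1-\alpha)I+\alpha R\big)\ge(1-\alpha)^d(1+\alpha\operatorname{trace}R)\ge e^{\epsilon^2/16}.$$

Initially $\Sigma\succeq(\delta^2/d)I$, and at all times $\Sigma\preceq\rho^2I$. Hence there are at most $K$ updates, however long the loop runs.

Now consider a round at whose start the first inequality of (8) fails. Let $h$ be the norm of Lemma 3.3 for the current $\mu$. If $z$ causes no update, then one of the two decompositions forming $\nu_z$ satisfies $\mathbb E\|U-x\|^2_{\Sigma^{-1}}\le(1+\epsilon)d$. Since $h(z)=h(-z)$, inequality (4) gives $h(z)\le(1+\epsilon/2)d$. By (5) and $d^d\le e^dd!$,

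$$\frac{\operatorname{vol}\{h\le(1+\epsilon/2)d\}}{\operatorname{vol}S_x}\le\frac{\big((1+\epsilon/2)\,2\pi e\big)^d\det\Sigma}{\operatorname{vol}S_x}<\Big(\frac{1+\epsilon/2}{1+\epsilon}\Big)^d\le1-\frac\epsilon4 .$$

By Lemma 4.1, the round causes an update with conditional probability at least $\epsilon/8$.

In an unending run, the expected number of such rounds is therefore at most $8K/\epsilon$. The determinant never decreases, so Markov's inequality gives the first bound in (8) with probability at least $1/2$. The second bound is Proposition 3.2. □

Running the algorithm $r$ times and keeping the best design lowers the failure probability to $2^{-r}$.

**Corollary 4.3.** *Let $Q$ be a lattice polytope with a description of width $w$, and let $C$ be a rational polyhedron meeting its interior. In randomized time polynomial in the input and $1/\epsilon$, one can compute a design $\mu$ with mean in $C$ such that, with probability at least $1/2$,*

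$$\det\operatorname{Cov}\mu\ge\big((1+\epsilon)\pi ew\big)^{-d}\max_{x\in C\cap Q}\Delta^+(x).$$

*Proof.* We may assume $\epsilon\le1$. Solve the convex program of Section 2 to find $x\in C$ for which $\Delta^+(x)$ is within a factor $1+\epsilon/3$ of the maximum. This point is interior by Proposition 3.2. Run Algorithm 1 at $x$ with accuracy $\epsilon/3$. □

## 5 Flow matrices of integral systems

We can now return to the polytope $\mathcal K(1)$.

**Theorem 5.1.** *Let $(A,b)$ be an integral system.*

*(i) For every $X\in\mathcal K^+(1)$ there is a $Y\in\mathcal K(1)$ satisfying (1).*

*(ii) Let $Z$ be uniform on $\mathcal A$, and let $V$ be any random vertex with $\mathbb E[V\mid Z]=Z$. Then*

$$\Phi_D\big(\mathbb E[VV^T]\big)\ge\frac1{\pi e}\max_{X\in\mathcal K^+(1)}\Phi_D(X).$$

*(iii) Let $C$ be a rational polyhedron meeting the relative interior of $\mathcal A$. In randomized time polynomial in $1/\epsilon$ and the size of $(A,b,C)$, one can compute a convex combination $Y=\sum_vf_v\,vv^T$ over vertices $v$, with $\operatorname{diag}Y\in C$, such that with probability at least $1/2$,*

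$$\Phi_D(Y)\ge\frac{\max\{\Phi_D(X):X\in\mathcal K^+(1),\ \operatorname{diag}X\in C\}}{(1+\epsilon)\,\pi e}.$$

*Proof.* By Proposition 2.1 we may work with a lattice polytope of width 1. A loss of $\gamma^d$ in the determinant, with $\gamma\ge1$, becomes a loss of $\gamma^{d/(d+1)}\le\gamma$ in $\Phi_D$. Part (i) then follows from (6). Part (ii) follows from Theorem 3.4 with $B=Q$ and the first inequality of (7). Part (iii) follows from Corollary 4.3. □

The polyhedron $C$ can limit how often each arc is probed, or bound the expected cost of a measurement. It can also be a single point, in which case (iii) decomposes a given flow.

The theorem applies to every relaxation between $\mathcal K(1)$ and $\mathcal K^+(1)$. This includes the unit slice of the cone $\mathcal K_2^+$ of [SBS17]. Indeed, let $X$ belong to that slice, let $u=\operatorname{diag}X$, and let $g$ be the indicator vector of the arcs leaving the source. Column $i$ of $X$ is a flow of value $u_i$, so $AX=bu^T$, $Xg=u$ and $g^TXg=1$. As $X\succeq0$, the Cauchy–Schwarz inequality gives $X\succeq uu^T$.

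On a digraph with cycles, our generators are all the 0/1 flows with the given supplies. This differs from [SBS17, Section 5], where the generators are single elementary paths and single cycles, and we make no claim about that cone.

Integral capacities of at most $w$ lead, by the construction in Proposition 2.1, to a description of width at most $w$. Corollary 4.3 then gives the factor $(1+\epsilon)\pi ew$ for designs on integral flows.

## 6 Geometric applications

### 6.1 The smallest enclosing ellipsoid

**Corollary 6.1.** *Let $Q$ be a full-dimensional lattice polytope with a description of width $w$, and let $\epsilon\in(0,1]$. A deterministic algorithm, polynomial in the input and $\log(1/\epsilon)$, finds an ellipsoid containing $Q$ whose volume is at most $((1+\epsilon)\pi ew)^{d/2}$ times the minimum.*

*Proof.* Compute an admissible pair $(x,\Sigma)$ with $\ln\det\Sigma>\ln\Delta^+-\epsilon^2/16$. Let $v$ be a vertex and $\alpha=\epsilon/(8d)$. The inequalities indexed by $i$ in (3) are linear in $(x,\Sigma+xx^T)$, so the pair

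$$\Big((1-\alpha)x+\alpha v,\ \ (1-\alpha)\big(\Sigma+\alpha(v-x)(v-x)^T\big)\Big)$$

is admissible. Its determinant is $(1-\alpha)^d(1+\alpha\|v-x\|^2_{\Sigma^{-1}})\det\Sigma$. By (9), we must have $\|v-x\|^2_{\Sigma^{-1}}\le(1+\epsilon)d$. This inequality defines an ellipsoid containing $Q$, of volume at most $\omega_d((1+\epsilon)d)^{d/2}\sqrt{\Delta^+}$.

Conversely, suppose that $Q\subseteq\{z:\|z-z_0\|_H^2\le d\}$. Every design then has $\operatorname{trace}(H\operatorname{Cov}\mu)\le d$, so $\Delta\det H\le1$. The volume of this ellipsoid is thus at least $\omega_dd^{d/2}\sqrt\Delta$. Now apply (6). □

At width 1, the loss in volume radius is below $2.93$ for small $\epsilon$.

### 6.2 Volumes and largest simplices

By (7), the convex program of Section 2 determines $\operatorname{vol}Q$ within a factor $(\pi ew)^d$. The volume is also tied to the largest simplex in $Q$. Let $D$ be the maximum of $|\det(v_1-v_0,\dots,v_d-v_0)|$ over vertices $v_0,\dots,v_d$.

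**Corollary 6.2.** *Every full-dimensional lattice polytope $Q\subset\mathbb R^d$ satisfies*

$$(d+1)!\operatorname{vol}Q\le(2\pi e)^dD^2 .$$

*If $Q$ has a description of width $w$, then also*

$$(d+1)!\operatorname{vol}Q\ge\Big(\frac2{ew}\Big)^dD^2 .$$

*Given this description, the largest simplex in $Q$ can be approximated in randomized polynomial time within a volume factor $(c_0w)^{d/2}$, where $c_0$ is an absolute constant.*

*Proof.* For independent copies $U_1,\dots,U_k$ of a finitely supported random vector $U\in\mathbb R^k$, the Cauchy–Binet formula gives

$$\mathbb E\det(U_1,\dots,U_k)^2=k!\,\det\mathbb E[UU^T].\tag{10}$$

Taking $U=(1,V)$ for a random vertex $V$ shows that $(d+1)!\,\Delta\le D^2$. The uniform design on a largest simplex shows that $\Delta\ge D^2/(d+1)^{d+1}$, so $(d+1)!\,\Delta\ge e^{-d}D^2$. Both inequalities now follow from (7).

For the last claim, apply Corollary 4.3 with $\epsilon=1$ and $C=\mathbb R^d$. By (10), the support of the resulting design contains a simplex with squared determinant at least $D^2/(2\pi e^2w)^d$. This support is an explicit list of points. On such a list, Nikolov's polynomial-time algorithm [Nik15] approximates the largest simplex within a factor $e^{d/2+o(d)}$. □

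For a 2-level polytope, the normalized volume $d!\operatorname{vol}Q$ is therefore the square of the normalized volume $D$ of its largest simplex, up to a factor $2^{O(d)}$.

### 6.3 Polyhedra with bounded subdeterminants

Theorem 3.4 does not depend on the width, so it also applies to the convex hull of the rows of any integral matrix.

**Corollary 6.3.** *Let $M$ be an integral matrix with $d$ columns and rank $d$, whose $d\times d$ minors are at most $\kappa$ in absolute value. For every real vector $r$, the polyhedron $\{y:My\le r\}$ has at most $(2\pi e)^d\kappa^2$ vertices.*

*Proof.* Let $Q$ be the convex hull of the rows of $M$ and their negatives. By (10), each random vertex $V$ of $Q$ satisfies

$$\det\operatorname{Cov}V\le\det\mathbb E[VV^T]\le\kappa^2/d!.$$

So Theorem 3.4 gives $d!\operatorname{vol}Q\le(2\pi e)^d\kappa^2$.

At each vertex of the polyhedron choose $d$ linearly independent tight rows. Together with the origin they span a simplex in $Q$ of volume at least $1/d!$. These simplices lie in the normal cones of distinct vertices, so their interiors are disjoint. □

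Enclosing $Q$ in an ellipsoid instead gives a bound of the form $O(d)^{d/2}\kappa$; see [BGK+]. Corollary 6.3 is single-exponential whenever $\kappa=2^{O(d)}$.

The exponent of $\kappa$ cannot be lowered in a bound of the form $2^{O(d)}\kappa^2$. Consider the polyhedron defined by $\sum_{i\in I}y_i\ge\binom{|I|+1}2$ for all nonempty $I\subseteq\{1,\dots,d\}$. Its vertices are the $d!$ permutations of $(1,\dots,d)$, while its minors are at most $d^{d/2}$ by Hadamard's inequality.

## 7 Perspectives

Although membership in $\mathcal K(1)$ is NP-complete already for paths, its first semidefinite relaxation captures the D-criterion up to an absolute constant on every integral system. We do not claim that $\pi e$ is the best constant, either in general or for any particular family.

Our guarantee concerns the determinant only. It does not give a constant factor for the largest prediction variance, because the equivalence of D- and G-optimality [KW60] does not preserve approximation ratios. It would be useful to know whether G-optimal designs admit a constant-factor approximation on all integral systems.

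Matroid base polytopes and non-bipartite perfect matching polytopes can have facets of large width. Theorem 3.4 applies to them unchanged. An inequality $\Delta\le2^{O(d)}\operatorname{vol}Q$ for either family would therefore show that decomposing a random point is a constant-factor approximation there too.

Finally, Algorithm 1 relies on a general-purpose sampler. For flow polytopes one would like a deterministic, combinatorial way to find the improving directions.

## References

[ADK+21] M.J. Amjad, C. Diot, D. Konomis, B. Kveton, A. Soule, and X. Yang. Optimal probing with statistical guarantees for network monitoring at scale. arXiv:2109.07743, 2021.

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[BGK+] M. Bludov, D. Gribanov, M. Klimenko, A. Kupavskii, Z. Lángi, and V. Voronov. On the vertices of Δ-modular polyhedra. Preprint.

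[BR24] A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. *Israel Journal of Mathematics*, 262, 2024.

[Bur09] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Mathematical Programming*, 120(2):479–495, 2009.

[DFK91] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38(1):1–17, 1991.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GPT10] J. Gouveia, P.A. Parrilo, and R.R. Thomas. Theta bodies for polynomial ideals. *SIAM Journal on Optimization*, 20(4):2097–2118, 2010.

[KLS97] R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures & Algorithms*, 11(1):1–50, 1997.

[KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

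[MH22] A. Mittal and G.A. Hanasusanto. Finding minimum volume circumscribing ellipsoids using generalized copositive programming. *Operations Research*, 70(5), 2022.

[Nes98] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

[Nik15] A. Nikolov. Randomized rounding for the largest simplex problem. In *Proceedings of STOC*, pages 861–870, 2015.

[PPF+24] A. Pillai, G. Ponte, M. Fampa, J. Lee, M. Singh, and W. Xie. Computing experiment-constrained D-optimal designs. arXiv:2411.01405, 2024.

[SBS17] G. Sagnol, M. Blanco, and T. Sauvage. The cone of flow matrices: approximation hierarchies and applications. ZIB Report 17-32, 2017.

[Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[Sul06] S. Sullivant. Compressed polytopes and statistical disclosure limitation. *Tohoku Mathematical Journal*, 58(3):433–445, 2006.

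[Tod16] M.J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.

[Wei26] C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

[Wyn70] H.P. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41(5):1655–1664, 1970.

## A Proof of Lemma 4.1

*Proof.* The random-walk algorithms of [DFK91, KLS97] generate in polynomial time, to any polynomial number of bits, a point $Z\in S$ whose law is within total variation distance $\eta/2$ of the uniform law on $S$.

Put $\gamma=\eta/(16d)$, and round $(1-\gamma)Z$ to a rational point $z$ with rounding error in $\gamma S$. Polynomially many bits suffice, because $S$ contains a ball about the origin whose radius has polynomial encoding length. By convexity, $z\in S$.

We may replace $B$ by $B\cap S$ and assume that it is nonempty. Let $p=\operatorname{vol}B/\operatorname{vol}S\le1$. If $z\in B$, then $Z\in(1-\gamma)^{-1}(B+\gamma S)$. Expanding in mixed volumes and using their monotonicity [Sch14], we get

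$$\operatorname{vol}(B+\gamma S)\le\operatorname{vol}B+\big((1+\gamma)^d-1\big)\operatorname{vol}S .$$

Hence

$$\Pr[z\in B]\le\frac\eta2+\frac{p+(1+\gamma)^d-1}{(1-\gamma)^d}\le\frac\eta2+p+\Big(\frac{1+\gamma}{1-\gamma}\Big)^d-1\le\frac\eta2+p+e^{3\gamma d}-1\le p+\eta .\qquad\square$$
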